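# Quadratic order conditions in optimal control problems with mixed constraints and coinciding intermediate times

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an optimal control problem with intermediate constraints and regular mixed constraints in which the free intermediate times may coincide. An arc of zero length can then open up under a perturbation and carry an arbitrary bounded control. We find a second variation that accounts for such arcs. It yields necessary conditions for an extended weak and a bounded strong minimum, and a condition equivalent to quadratic growth of the violation function with a prescribed constant. In the weak case, the equivalence requires that the arcs of positive length carry no mixed inequalities. Normality is not assumed. If the control is Lipschitz on both sides of a corner, the Pontryagin function may have any number of maximizers there. The conditions are applied to a light ray through the edge of a prism and to a broken extremal in a problem with three wells.

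## 1. Introduction.

Given moments $t_0\le t_1\le\ldots\le t_\nu$ and a trajectory $x(t)$, put $\Delta_k=[t_{k-1},t_k]$, $p_k=(t_k,x(t_k))$ and $p=(p_0,\ldots,p_\nu)$. We study the following problem $A$:

$$
\begin{aligned}
&\dot x=f_k(t,x,u),\quad g_k(t,x,u)\preceq0\quad\text{a.e. on }\Delta_k,\quad k=1,\ldots,\nu,\\
&\eta_j(p)=0,\quad j=1,\ldots,q,\qquad \varphi_i(p)\le0,\quad i=1,\ldots,h,\\
&J=\varphi_0(p)\to\min .
\end{aligned}
$$

The moments $t_k$ are free, the vector function $x$ is absolutely continuous, and the vector function $u$ is measurable. The notation $g_k\preceq0$ means that certain prescribed components of $g_k$ vanish and the others are nonpositive. Our assumptions are:

A1) $f_k$ and $g_k$ are of class $C^2$ on an open set $Q_k$;

A2) $\varphi_i$ and $\eta_j$ are twice differentiable on an open set;

A3) at every *feasible* point, i.e. a point of $Q_k$ with $g_k\preceq0$, the $u$-gradients of the vanishing components of $g_k$ are linearly independent.

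Dmitruk and Kaganovich [8, Theorem 5.1] obtained necessary and sufficient quadratic conditions for an extended weak minimum when $t_0<\ldots<t_\nu$, the mixed constraints are equalities, and the control under study is piecewise continuous. They rescale each arc to a unit interval and apply known conditions to the resulting standard problem.

This reduction does not settle the case of an arc of zero length. The process under study has no control on such an arc, while its neighbors may use any control there. So the competitors do not, in general, lie in one weak neighborhood in the standard problem. Our main purpose is to obtain conditions without a gap for this case. They are given in Theorem 5.1 and compared with earlier work in Remarks 1 and 2.

**Definition 1.1.** A *process* consists of moments $t_k$ and functions $x,u$ that satisfy the differential equations and the mixed constraints, with $(t,x(t),u(t))$ in a compact subset of $Q_k$ a.e. on $\Delta_k$. It is *admissible* if the constraints on $p$ also hold.

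Put $y=(t,x)$ and $F_k=(1,f_k)$, and let $U_k(y)$ be the set of $u$ for which $(y,u)$ is feasible. As in [8], we change the time. Let $z_k=t_k-t_{k-1}$, $T_k=[k-1,k]$, and $t=t_{k-1}+z_k(\tau-k+1)$ for $\tau\in T_k$. A process becomes a pair $w=(y(\tau),v(\tau))$ on $[0,\nu]$ with continuous $y$, where

$$
y'=z_kF_k(y,v),\quad g_k(y,v)\preceq0\quad\text{on }T_k,\qquad p_k=y(k).
$$

If $z_k=0$, then $y$ is constant on $T_k$ and no control is assigned there.

Fix an admissible process $w^0$. We may assume that $\varphi_0(p^0)=0$. Call an arc *proper* ($k\in P$) if $z_k^0>0$, and *null* ($k\in N$) if $z_k^0=0$. Let $T$ be the union of the proper intervals $T_k$, and let $a_k$ be the value of $y^0$ on a null arc. We write $\delta y=y-y^0$, and similarly for other variables. The index $k$ is dropped when it is determined by $\tau$.

**Definition 1.2.** Let $0\le\varrho\le\infty$. Processes $w^n$ form a *$\varrho$-sequence* if

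- $y^n\to y^0$ uniformly;
- the values of $w^n$ on $T_k$ lie in a compact subset of $Q_k$ independent of $n$;
- $\limsup\|v^n-v^0\|_{L_\infty(T)}$ is less than $\varrho$ if $\varrho>0$, and is zero if $\varrho=0$.

The process $w^0$ is a *$\varrho$-minimum* if no $\varrho$-sequence of admissible processes has $J(w^n)<J(w^0)$ for all $n$.

No closeness of controls is required on null arcs. The case $\varrho=\infty$ is the *bounded strong minimum*. The case $\varrho=0$ is the *extended weak minimum*; in the setting of [8] it agrees with the notion used there, by [8, Theorem 3.1].

If $\varrho>0$, we may *mark* some ends of the proper intervals $T_k$. An end of $T_k$ may be marked only if $v^0|_{T_k}$ is Lipschitz near it. If $\varrho=0$, no end is marked. Marking is useful where the Pontryagin function has several maximizers. To treat a corner inside an arc, one declares it a fixed intermediate moment and marks the two adjacent ends.

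For $\tau\in T_k$, let $d(\tau)$ be the distance to the marked ends of $T_k$, with $d=1$ if there are none. Define the order and the violation function by

$$
\gamma(w)=|\delta p_0|^2+\sum_{k=1}^\nu(\delta z_k)^2+\int_T\kappa(\tau,\delta v)\,d\tau,\qquad \kappa(\tau,\xi)=\min\{|\xi|^2,d(\tau)\},
$$

$$
\sigma(w)=\max\{\varphi_0(p),\ldots,\varphi_h(p),|\eta_1(p)|,\ldots,|\eta_q(p)|\}.
$$

**Definition 1.3.** There is *growth with constant $c>0$* at $w^0$ if $\liminf\sigma(w^n)/\gamma(w^n)\ge c$ for every $\varrho$-sequence of processes $w^n\ne w^0$.

Along admissible sequences, growth gives the same inequality with $J(w^n)-J(w^0)$ in place of $\sigma(w^n)$. Hence it implies a strict $\varrho$-minimum.

## 2. Transfer of controls and two known facts.

By A3, the matrix $G=g_ug_u^\top+\operatorname{diag}((g^i)^2)$ is positive definite at feasible points. (Glad and Polak [9] used this matrix to define multiplier functions.) Hence

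$$
\Gamma=-g_u^\top G^{-1}g_y,\qquad D=F_y+F_u\Gamma
$$

are continuous on the feasible set. If $g^i=0$, then $g^i_u\Gamma=-g^i_y$. If row vectors $\psi,m$ satisfy $\psi F_u=mg_u$ and $m_ig^i=0$ for all $i$, then

$$
m=\psi F_ug_u^\top G^{-1},\qquad \psi D=\psi F_y-mg_y. \tag{1}
$$

**Lemma 2.1.** Let $w=(y,u)$ range over a compact set of feasible points. For $|a-y|+|\omega|$ small, uniformly in $w$, there are functions $V(w;a,\omega)$ and $\zeta(w;a,\omega)$, continuous together with their first two derivatives in $(a,\omega)$, such that

$$
g^i(a,V)=g^i(w)+g_u^i(w)\omega-g^i(w)^2\zeta^i\quad\text{for all }i, \tag{2}
$$

$$
V=u+\omega+\Gamma(w)(a-y)+O(|a-y|^2+|\omega|^2),\qquad \zeta=O(|a-y|+|\omega|^2). \tag{3}
$$

Moreover, $V(w;a):=V(w;a,0)$ belongs to $U(a)$.

*Proof.* Put $V=u+\omega+g_u(w)^\top\zeta$ and regard (2) as an equation for $\zeta$. It holds at $a=y$, $\omega=0$, $\zeta=0$, and its Jacobian in $\zeta$ there is $G(w)$. The implicit function theorem and compactness give the solution, and differentiation gives (3). For $\omega=0$ we have $g^i(a,V)=g^i(w)(1-g^i(w)\zeta^i)$, which has the sign of $g^i(w)$. ∎

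Call feasible points $w=(y,v)$ and $w^*=(a,v^*)$ *linked* if $v=V(w^*;y)$ or $v^*=V(w;a)$. In either case, uniformly on compact sets,

$$
F(w)=F(w^*)+D(w^*)(y-a)+o(|y-a|). \tag{4}
$$

We recall two facts on Young measures over a bounded interval; see [3].

(Y1) A sequence $\xi^n$ bounded in $L_1$ has a subsequence generating a measurable family of probability measures $\mu_\tau$. This means that $\int\phi(\tau,\xi^n)\,d\tau\to\iint\phi\,d\mu_\tau d\tau$ for every bounded Carathéodory function $\phi$. If the sequence is bounded in $L_2$, this subsequence converges weakly to the mean of $\mu_\tau$.

(Y2) (Lyapunov's theorem for Young measures.) If $\phi(\tau,\xi)$ is a jointly measurable function with values in a Euclidean space and $\iint|\phi|\,d\mu_\tau d\tau<\infty$, then $\int\phi(\tau,\xi(\tau))\,d\tau=\iint\phi\,d\mu_\tau d\tau$ for some measurable $\xi(\tau)$.

## 3. Lagrange multipliers in problem A.

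For a collection $\lambda=(\alpha,\beta,\psi(\cdot),m(\cdot))$ put

$$
l=\sum_{i=0}^h\alpha_i\varphi_i+\sum_{j=1}^q\beta_j\eta_j,\qquad H=\psi F,\qquad \bar H=H-mg.
$$

A superscript $0$ denotes evaluation at $w^0(\tau)$. Derivatives of functions of $p$ are taken at $p^0$. Let $\Lambda$ be the set of $\lambda$ satisfying the following conditions:

a) normalization and slackness: $\alpha\ge0$, $\alpha_i\varphi_i(p^0)=0$, $\sum\alpha_i+\sum|\beta_j|=1$;

b) jumps: $\psi$ is Lipschitz inside each $T_k$, vanishes outside $[0,\nu]$, and $\psi(k+0)-\psi(k-0)=l_{p_k}$ for $k=0,\ldots,\nu$;

c) on proper arcs: $-\psi'=z^0\bar H^0_y$, $\ \bar H_u^0=0$, $\ \int_{T_k}H^0d\tau=0$, $\ m_ig^i(w^0)=0$, and $m_i\ge0$ for the inequality components;

d) on null arcs: $\psi$ is constant and $\psi F(a_k,v)\le0$ for all $v\in U_k(a_k)$.

For $c\ge0$, let $M_c$ consist of those $\lambda\in\Lambda$ for which, a.e. on $T$,

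$$
z^0\big(H^0-H(y^0,v)\big)\ge c\,\kappa(\tau,v-v^0)\quad\text{for all }v\in U(y^0)\text{ with }|v-v^0|<\varrho. \tag{5}
$$

If $\varrho=0$, then $M_c=\Lambda$. By (1), $\bar H^0_y=\psi D^0$, and $(\psi,m)$ depends linearly on $(\alpha,\beta)$. Thus $\Lambda$ and $M_c$ are compact subsets of a finite-dimensional space.

For $\tau\in T$ define $\mathcal E(\tau,w)=H^0+\bar H_y^0\delta y-H(w)$. By b), every process satisfies $l'\delta p=-\sum_k\int_{T_k}(\psi\,\delta y)'d\tau$. By c) and d), this becomes

$$
l'\delta p=\int_T\big(z\,\mathcal E-\delta z\,\psi D^0\delta y\big)d\tau-\sum_{k\in N}z_k\int_{T_k}H(w)\,d\tau. \tag{6}
$$

Let $e$ be a marked end of $T_k$, located at $\tau_e$. Denote by $(a_e,v_e)$, $\psi_e$, $F_e$, $D_e$ the limits of $w^0,\psi,F^0,D^0$ at this end from inside $T_k$. Put $U_e=\{v\in U_k(a_e):|v-v_e|<\varrho\}$ and

$$
b_e(s,\bar y,v)=\psi_e\Big[\big(D_e-D(a_e,v)\big)\bar y+z^0s\big(D_eF(a_e,v)-D(a_e,v)F_e\big)\Big].
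$$

**Lemma 3.1.** Let $w=(y,v)$ range over a compact set of feasible points, with $|\delta y|$ small. The following estimates hold for almost all $\tau$, uniformly in $\tau$, $w$ and $\lambda\in\Lambda$.

a) On $T$, $\ \mathcal E\ge-\frac12(\bar H^0_{ww}\delta w,\delta w)+o(|\delta w|^2)$, with equality if $mg(w)=0$.

b) On $T$, if $\lambda\in M_c$ and $|\delta v|\le\varrho'<\varrho$, then $z^0\mathcal E\ge c\,\kappa(\tau,\delta v)-C|\delta y||\delta w|$.

c) On a null arc, if $w$ is linked to $(a_k,v^*)$, then $H(w)\le\psi D(a_k,v^*)\delta y+o(|\delta y|)$, with equality if $\psi F(a_k,v^*)=0$.

d) If $\lambda\in M_0$ and $v^*\in U_e$, then $\psi_e(F_e-F(a_e,v^*))\ge0$. If, moreover, $w$ is linked to $(a_e,v^*)$, $\tau=\tau_e+\varepsilon s\in T_k$ and $\delta y=\varepsilon\bar y$ with $s,\bar y$ bounded, then

$$
\mathcal E=\psi_e\big(F_e-F(a_e,v^*)\big)+\varepsilon b_e(s,\bar y,v^*)+o(\varepsilon).
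$$

*Proof.* a) We have $H(w)=\bar H(w)+mg(w)\le\bar H(w)$. Expand $\bar H$ at $w^0$ and use $\bar H^0=H^0$, $\bar H_u^0=0$.

b) Let $w^*=(y^0,v^*)$ with $v^*=V(w;y^0)$, so that $|w-w^*|\le C|\delta y|$. Since $\bar H'$ is Lipschitz on compact sets and $\bar H_u^0=0$,

$$
\bar H(w)-\bar H(w^*)=\bar H_y^0\delta y+O(|\delta w||\delta y|).
$$

If $m_i\ne0$, then $g^i(w)=O(|\delta w|)$. So (2) gives $m(g(w)-g(w^*))=O(|\delta w|^2|\delta y|)$. Therefore $\mathcal E=H^0-H(w^*)+O(|\delta w||\delta y|)$. Apply (5) to $v^*$, and note that $\kappa(\tau,v^*-v^0)=\kappa(\tau,\delta v)+O(|\delta w||\delta y|)$.

c) This follows from (4) and condition d).

d) For the first assertion, apply (5) to $V((a_e,v^*);y^0(\tau))$ and let $\tau\to\tau_e$.

Near $\tau_e$ the control $v^0$ is Lipschitz, and condition c) gives $(H^0)'=m\,(g(w^0))'$. This vanishes a.e., because $g^i(w^0(\cdot))$ has a maximum wherever $m_i\ne0$. Hence $H^0=\psi_eF_e$ near $\tau_e$. Further,

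$$
y-a_e=\varepsilon(z^0sF_e+\bar y)+o(\varepsilon),\qquad \psi(\tau)=\psi_e-\varepsilon z^0s\,\psi_eD_e+o(\varepsilon),
$$

and $\bar H_y^0\delta y=\varepsilon\psi_eD_e\bar y+o(\varepsilon)$. Substitute these relations and (4) into the definition of $\mathcal E$. ∎

## 4. The second variation in problem A.

**a) The cone of critical variations $\mathcal K$.** Let $I=\{i\ge0:\varphi_i(p^0)=0\}$. A critical variation $\bar w$ consists of numbers $\bar z_k$, a vector $\bar p$ with

$$
\varphi_i'\bar p\le0\quad(i\in I),\qquad \eta_j'\bar p=0\quad(j=1,\ldots,q), \tag{7}
$$

and pieces of three kinds.

*On a proper arc* we have functions $\bar y$ and $\bar v\in L_2$ such that

$$
\bar y'=z^0(F^0_y\bar y+F^0_u\bar v)+\bar z_kF^0,\qquad g^i_y(w^0)\bar y+g^i_u(w^0)\bar v\preceq0\ \text{ where }g^i(w^0)=0.
$$

*On a null arc* we have $\bar z_k\ge0$ and

$$
\bar y'=\bar z_kF(a_k,v^*(\tau)).
$$

Here $v^*$ is any measurable function with values in a compact subset of $U_k(a_k)$. If $\bar z_k=0$, then $\bar y$ is constant and $v^*$ is absent.

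*At a marked end* we have a *layer*

$$
\frac{d\bar y_e}{ds}=z^0\big(F(a_e,v_e^*(s))-F_e\big),\qquad s\in S_e.
$$

Here $S_e=[0,\infty)$ for a left end and $S_e=(-\infty,0]$ for a right end. The function $v_e^*$ is measurable, takes values in a compact subset of $U_e$, and equals $v_e$ for large $|s|$.

The pieces are joined as follows. At an unmarked end $\tau=j$ of any arc, $\bar y(j)=\bar p_j$. At a marked end $\tau_e=j$, we have $\bar y_e(0)=\bar p_j$, and the limit of $\bar y_e$ at infinity equals the end value $\bar y(j)$ on that arc. We call $v^*$ and $v^*_e$ *fast controls*. They are values of the control rather than increments.

On proper arcs it is convenient to use $\bar\omega=\bar v-\Gamma^0\bar y$. The relations there become

$$
\bar y'=z^0(D^0\bar y+F_u^0\bar\omega)+\bar z_kF^0,\qquad \bar\omega(\tau)\in\mathcal L(\tau), \tag{8}
$$

where $\mathcal L(\tau)=\{\omega: g_u^i(w^0)\omega\preceq0\text{ whenever }g^i(w^0)=0\}$.

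**b) The functional $\Omega$ and the order $\gamma$.** Let $D[\tau]$ mean $D^0$ on proper arcs and $D(a_k,v^*(\tau))$ on null arcs. Define

$$
\begin{aligned}
\Omega[\lambda](\bar w)={}&(l''\bar p,\bar p)-\int_Tz^0\big(\bar H^0_{ww}(\bar y,\bar v),(\bar y,\bar v)\big)d\tau\\
&-2\sum_{k=1}^\nu\bar z_k\int_{T_k}\psi D[\tau]\,\bar y\,d\tau+2\sum_ez^0\int_{S_e}b_e(s,\bar y_e,v_e^*)\,ds,
\end{aligned} \tag{9}
$$

$$
\gamma(\bar w)=|\bar p_0|^2+\sum_{k=1}^\nu\bar z_k^2+\int_T|\bar v|^2d\tau+\sum_e\int_{S_e}|s|\,\mathbf 1\{v_e^*\ne v_e\}\,ds.
$$

Note that $b_e(s,\bar y,v_e)=0$.

**Lemma 4.1.** Let $\lambda\in M_0$ and $\bar w\in\mathcal K$. Then $l'\bar p=0$, and the functions $mg_u^0\bar\omega$, $\psi F(a_k,v^*)$ and $\psi_e(F(a_e,v_e^*)-F_e)$ vanish a.e.

*Proof.* Differentiating $\psi\bar y$ on the arcs and $\psi_e\bar y_e$ on the layers, we get

$$
-l'\bar p=\int_Tz^0mg^0_u\bar\omega\,d\tau+\sum_{k\in N}\bar z_k\int_{T_k}\psi F(a_k,v^*)\,d\tau+\sum_ez^0\int_{S_e}\psi_e\big(F(a_e,v_e^*)-F_e\big)ds.
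$$

The left side is nonnegative by (7), and every integrand is nonpositive. ∎

**c) Relaxed variations.** A *relaxed variation* $\hat w$ is defined like a critical one, with two changes. First, $\bar v,v^*,v_e^*$ are replaced by measurable families of probability measures concentrated on the same sets of values, and the right-hand sides and integrands are averaged. Second, the requirement that $v_e^*=v_e$ for large $|s|$ is replaced by $\gamma(\hat w)<\infty$.

**Lemma 4.2.** For every relaxed variation $\hat w$ there are $\bar w_j\in\mathcal K$ such that $\gamma(\bar w_j)\to\gamma(\hat w)$ and $\Omega[\lambda](\bar w_j)\to\Omega[\lambda](\hat w)$ uniformly on $\Lambda$.

*Proof.* We modify each piece separately, keeping $\bar z$ and both end values of the piece.

On a proper arc use (8), and let $Y$ be a fundamental matrix of $Y'=z^0D^0Y$. Divide the arc into $j$ equal parts. By (Y2), choose $\bar\omega_j$ so as to preserve the integral of $\omega$ over each part, and the integrals over the whole arc of

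$$
Y^{-1}F_u^0\omega,\qquad \operatorname{dist}(\omega,\mathcal L(\tau)),\qquad|\omega|^2,\qquad(\bar H^0_{uu}[\lambda]\omega,\omega).
$$

Here $\lambda$ runs over a basis of the span of $\Lambda$. Then $\bar\omega_j\in\mathcal L(\tau)$ a.e., and the end values are kept. Also $\bar\omega_j$ converges weakly in $L_2$ to the mean, so $\bar y_j\to\bar y$ uniformly. The terms of $\Omega$ and $\gamma$ that are quadratic in $\omega$ are unchanged, and the other terms converge.

Next consider a layer with measures $\mu_s$. The mass $h_j=\int_{|s|>j}\mu_s\{v\ne v_e\}\,ds$ is $o(1/j)$, since $\gamma(\hat w)<\infty$. Replace the part $|s|>j$ by an interval of length $h_j$, followed by the control $v_e$. On this interval put the constant probability measure $h_j^{-1}\int_{|s|>j}\mu_s|_{\{v\ne v_e\}}\,ds$. The end values are kept. Since $|b_e|\le C(1+|s|)\mathbf 1\{v\ne v_e\}$, both $\Omega$ and $\gamma$ change by $o(1)$.

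It remains to treat a fast control on a bounded interval, with base point $a=a_k$ or $a_e$. Divide the interval into $j$ equal parts. On each part use (Y2) to preserve the integrals of $F(a,v)$, of $D(a,v)$, of the distance from $v$ to the compact set of values, and, in a layer, of $\mathbf 1\{v\ne v_e\}$. These functions then converge weakly-star to their means. The trajectories converge uniformly and have the same end values. Hence $\Omega$ and $\gamma$ converge. ∎

## 5. Quadratic order conditions for problem A.

For $c\ge0$ consider the condition

$$
\text{for every }\bar w\in\mathcal K\text{ there is }\lambda\in M_c\text{ with }\ \Omega[\lambda](\bar w)\ge2c\,\gamma(\bar w). \tag{$C_c$}
$$

Since $0\in\mathcal K$, it includes the requirement $M_c\ne\emptyset$.

**Theorem 5.1 (Quadratic order conditions with coinciding intermediate times).** Let A1–A3 hold, let $w^0$ be an admissible process, let $0\le\varrho\le\infty$, and let the marked ends be chosen as in Section 1.

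a) If $w^0$ is a $\varrho$-minimum, then $(C_0)$ holds.

b) Suppose that $\varrho>0$, or that $\varrho=0$ and the proper arcs carry no mixed inequalities. Then, for each $c>0$, there is growth with constant $c$ at $w^0$ if and only if $(C_c)$ holds. In this case $w^0$ is a strict $\varrho$-minimum.

*Proof of a) and of necessity in b).* In part a) put $c=0$. Let $B_j$ be the set of $\tau\in T$ at which $d(\tau)\ge1/j$ and each $g^i(w^0)$ is either zero or at most $-1/j$. Call $\omega(\cdot)$ *simple* if it is bounded, takes values in $\mathcal L(\tau)$, and vanishes outside some $B_j$. Fix $\bar w\in\mathcal K$. In Steps 1–4 we assume that $\bar\omega$ is simple.

*Step 1: a family of processes.* Define $w_\varepsilon$ by $y(0)=p_0^0+\varepsilon\bar p_0$, $z_k=z_k^0+\varepsilon\bar z_k$, and the feedback

- $v=V((a_k,v^*(\tau));y)$ on null arcs with $\bar z_k>0$;
- $v=V((a_e,v^*_e(s));y)$ at the points $\tau=\tau_e+\varepsilon s$ where $v_e^*(s)\ne v_e$;
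- $v=V(w^0(\tau);y,\varepsilon\bar\omega(\tau))$ elsewhere on $T$.

For small $\varepsilon$ the mixed constraints hold by (2). The layers occupy intervals of length $O(\varepsilon)$. On them $\delta y'=z^0(F(a_e,v_e^*)-F_e)+O(\varepsilon)$, because $v^0$ is Lipschitz there. So (3), (8) and Gronwall's inequality give $\delta y=\varepsilon\bar y_e(s)+O(\varepsilon^2)$ on these intervals and $\delta y=\varepsilon\bar y+O(\varepsilon^2)$ elsewhere. On the rest of $T$ we also have $\delta v=\varepsilon\bar v+O(\varepsilon^2)$.

Consequently, along a sequence $\varepsilon\to0$, fixed from now on,

$$
p(w_\varepsilon)=p^0+\varepsilon\bar p+\varepsilon^2\check p+o(\varepsilon^2),\qquad \gamma(w_\varepsilon)=\varepsilon^2\gamma(\bar w)+o(\varepsilon^2)
$$

for some $\check p$. The second relation follows by dominated convergence.

Let $\lambda\in M_0$. By Lemma 4.1 and (2), parts a) and c) of Lemma 3.1 hold with equality for the third and first feedbacks. For the second feedback, the first term in part d) vanishes. Thus (6) gives

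$$
l'\check p+\tfrac12(l''\bar p,\bar p)=\tfrac12\Omega[\lambda](\bar w). \tag{10}
$$

*Step 2: corrections.* Consider the following changes of $w_\varepsilon$, each with a weight $\theta\ge0$.

1. Add $\varepsilon^2\theta\tilde y_0$ to $y(0)$, where $\tilde y_0$ is arbitrary.
2. Add $\pm\varepsilon^2\theta$ to $z_k$, where $k\in P$.
3. Add $\varepsilon^2\theta\tilde\omega$ to $\varepsilon\bar\omega$, where $\tilde\omega$ is simple.
4. Prolong a null arc by $\varepsilon^2\theta$ in the original time, with the control $V((a_k,v);y)$, where $v\in U_k(a_k)$.
5. Take a Lebesgue point $\tau_*$ of $v^0$ inside a proper arc, and $v\in U(y^0(\tau_*))$ with $|v-v^0(\tau_*)|<\varrho$. Use the control $V((y^0(\tau_*),v);y)$ on an interval of length $\varepsilon^2\theta$ next to $\tau_*$. Leave out the points where $|v^0(\tau)-v^0(\tau_*)|\ge\frac12(\varrho-|v-v^0(\tau_*)|)$; their measure is $o(\varepsilon^2)$.

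Apply finitely many corrections, inserting those at the same place one after another. For bounded weights the resulting processes $w_{\varepsilon,\theta}$ form $\varrho$-sequences, and $p(w_{\varepsilon,\theta})$ is continuous in $\theta$.

The difference between the corrected and uncorrected trajectories satisfies a linear equation whose matrix tends in $L_1$ to $z^0D^0$ (to zero on null arcs). Therefore, uniformly for bounded weights,

$$
p(w_{\varepsilon,\theta})=p(w_\varepsilon)+\varepsilon^2\sum\theta_i\tilde p^{\,i}+o(\varepsilon^2),\qquad
\gamma(w_{\varepsilon,\theta})=\gamma(w_\varepsilon)+\varepsilon^2\sum\theta_i\tilde\kappa^i+o(\varepsilon^2).
$$

For each correction, $\tilde p=(\tilde y(0),\ldots,\tilde y(\nu))$ is found from $\tilde y'=z^0D^0\tilde y+\tilde b$. For type 1, $\tilde y(0)=\tilde y_0$ and $\tilde b=0$. For types 2–5, $\tilde y(0)=0$ and $\tilde b$ is, respectively,

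$$
\pm F^0\mathbf 1_{T_k},\qquad z^0F_u^0\tilde\omega,\qquad F(a_k,v)\mathbf 1_{T_k},\qquad z^0\big(F(y^0(\tau_*),v)-F^0(\tau_*)\big)\delta_{\tau_*},
$$

where $\delta_{\tau_*}$ is the Dirac measure. Finally, $\tilde\kappa=\kappa(\tau_*,v-v^0(\tau_*))$ for type 5, and $\tilde\kappa=0$ otherwise.

*Step 3: separation.* Let $\Phi$ be the vector formed by $\varphi_i$, $i\in I$, and all $\eta_j$. Let $Z$ be the convex set of all pairs

$$
(\phi,\vartheta)=\big(\Phi'\check p+\tfrac12(\Phi''\bar p,\bar p),\ \gamma(\bar w)\big)+\sum\theta_i(\Phi'\tilde p^{\,i},\tilde\kappa^i).
$$

The corresponding processes satisfy $\Phi(p)=\varepsilon\Phi'\bar p+\varepsilon^2\phi+o(\varepsilon^2)$ and $\gamma=\varepsilon^2\vartheta+o(\varepsilon^2)$. Write $\phi=(\phi^I,\phi^E)$ for the parts belonging to $\varphi$ and $\eta$. We claim that there are $\alpha\ge0$ and $\beta$, with $\sum\alpha_i+\sum|\beta_j|=1$, such that

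$$
\alpha\phi^I+\beta\phi^E\ge c\,\vartheta\quad\text{on }Z. \tag{11}
$$

First let $w^0$ be a $\varrho$-minimum and $c=0$. Let $Z_0$ be the set of vectors $\phi+(\xi,0)$ with $(\phi,\vartheta)\in Z$ and $\xi\ge0$. Suppose that $Z_0$ contains a simplex with $0$ in its interior. Choose weights $\theta$ and vectors $\xi$ representing its vertices, and extend them affinely to the simplex. Then the continuous maps

$$
\varepsilon^{-2}\big(\Phi(p(w_{\varepsilon,\theta}))-\varepsilon\Phi'\bar p\big)+(\xi,0)
$$

converge uniformly to the identity on the simplex. By Brouwer's theorem, for small $\varepsilon$ they attain a value with negative $I$-components and zero $E$-components. By (7), this gives admissible processes with $J<J(w^0)$, a contradiction. So $0$ is not interior to $Z_0$, and separation yields (11).

Now suppose that there is growth with constant $c>0$. Then $Z$ does not meet the open convex cone defined by $\phi^I_i<c\vartheta$ and $|\phi_j^E|<c\vartheta$ for all $i,j$. Hence some nonzero functional $\alpha\phi^I+\beta\phi^E-b\vartheta$ is nonnegative on $Z$ and nonpositive on this cone. The latter property gives $\alpha\ge0$ and $b\ge c(\sum\alpha_i+\sum|\beta_j|)$. Since $\vartheta\ge0$ on $Z$, we obtain (11) by normalization, unless $(\alpha,\beta)=0$. In that case $\vartheta=0$ on $Z$, and (11) follows from the case $c=0$.

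*Step 4: the multipliers.* Put $\alpha_i=0$ for $i\notin I$. Since the weights in (11) can be arbitrarily large, $l'\tilde p\ge c\tilde\kappa$ for every correction. Define $\psi$ backward from $\psi(\nu+0)=0$ by the jump conditions and the equation $\psi'=-z^0\psi D^0$ (constant on null arcs). Then

$$
l'\tilde p=-\psi(0-0)\,\tilde y(0)-\int\psi\tilde b .
$$

Types 1, 2, 4 and 5 give, respectively, $\psi(0-0)=0$, $\int_{T_k}H^0d\tau=0$, condition d), and (5).

In type 3, take for $\tilde\omega$ the projection of $(\psi F_u^0)^\top$ onto $\mathcal L(\tau)$, multiplied by $\mathbf 1_{B_j}$. We find that this projection vanishes a.e. By Farkas' lemma, $\psi F_u^0=mg_u^0$ with the required signs and slackness. By (1), $m$ is measurable and bounded, and $\psi D^0=\bar H_y^0$.

Thus $\lambda\in M_c$. Now (10), together with (11) for zero weights, gives $\Omega[\lambda](\bar w)\ge2c\gamma(\bar w)$.

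*Step 5: general $\bar\omega$.* Keep $\bar p_0$, $\bar z$ and the fast controls fixed. Then $\bar p$ is a continuous affine function of $\omega\in L_2$; let $\Pi$ be its linear part. Put $B_j'=B_j\cap\{|\bar\omega|\le j\}$.

Consider the vectors $\Pi(\phi\bar\omega)$, where $\phi$ is a bounded scalar function vanishing outside $B_j'$. They form an increasing sequence of subspaces of a finite-dimensional space, which stabilizes at some $j_0$. The final subspace is closed, so it contains the vectors $\Pi((1-\mathbf 1_{B'_j})\bar\omega)$, and these tend to zero. They can therefore be written as $\Pi(\phi_j\bar\omega)$, where $\phi_j$ vanishes outside $B'_{j_0}$ and $\|\phi_j\|_\infty\to0$.

For large $j$, the functions $\bar\omega_j=(\mathbf 1_{B_j'}+\phi_j)\bar\omega$ are simple and give the same $\bar p$. They converge to $\bar\omega$ in $L_2$. Apply Steps 1–4 to them and use the compactness of $M_c$. ∎

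*Proof of sufficiency in b).* Let $(C_c)$ hold. By Lemma 4.2 and the compactness of $M_c$, it also holds for relaxed variations. Suppose that some $\varrho$-sequence satisfies $\sigma(w^n)\le c'\varepsilon^2$, where $c'<c$ and $\varepsilon=\varepsilon_n=\gamma(w^n)^{1/2}>0$. We pass to subsequences without further notice. By normalization,

$$
l(p^n)\le c'\varepsilon^2\quad\text{for all }\lambda\in\Lambda. \tag{12}
$$

*Step 1: a priori estimates.* We have $\varepsilon\to0$. This is clear if $\varrho=0$. If $\varrho>0$, take any $\lambda\in M_c$. Then (6) gives $\int_Tz\mathcal E\,d\tau\to0$, and Lemma 3.1 b) gives $\int_T\kappa\,d\tau\to0$.

Let $\bar y^n,\bar v^n,\bar z^n,\bar p^n$ be the increments divided by $\varepsilon$. For $r\ge1$ put $W_r=\{\tau\in T:d(\tau)\le r\varepsilon\}$. If $\tau\notin W_r$ and $|\bar v^n|>r$, then $\kappa\ge r\varepsilon|\delta v|/C$, because $\delta v$ is bounded. Hence

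$$
\int_{(T\setminus W_r)\cap\{|\bar v^n|>r\}}|\bar v^n|\,d\tau\le C/r. \tag{13}
$$

The measure of $W_1$ is $O(\varepsilon)$, so $\bar v^n$ is bounded in $L_1(T)$. By Gronwall's inequality, $\bar y^n$ is uniformly bounded. Moreover, $|(\bar y^n)'|\le C(1+|\bar v^n|)$ on $T$, and $|(\bar y^n)'|\le C$ on null arcs.

*Step 2: the limit variation.* We may assume that $\bar z^n\to\bar z$ and $\bar p^n\to\bar p$. The bound on $\sigma$ gives (7).

On proper arcs, let $\bar v^n$ generate measures $\mu_\tau$. On each set $\{d\ge1/j\}$, the sequence $\bar v^n$ is bounded in $L_2$, and we may assume that $\bar y^n\to\bar y$ uniformly there. On these sets the remainders in the linearizations of $zF$ and $g$, divided by $\varepsilon$, tend to zero in $L_1$. Hence the averaged linearized equation holds, and $\mu_\tau$ is concentrated on $\Gamma^0\bar y+\mathcal L(\tau)$.

For fixed $r$ and large $n$ we have $\min\{|\bar v^n|^2,r\}\le\kappa/\varepsilon^2$ outside $W_1$. Thus $\iint|\xi|^2d\mu_\tau d\tau\le1$. In particular, $\bar y$ extends continuously to each closed arc.

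On null arcs we may assume that $\bar y^n\to\bar y$ uniformly. If $\bar z_k>0$, let $v^{*n}=V(w^n;a_k)$ generate measures $\mu_\tau$. They are concentrated on a compact subset of $U_k(a_k)$, and the averaged equation holds. If $\bar z_k=0$, then $\bar y$ is constant.

At a marked end, the functions $s\mapsto\bar y^n(\tau_e+\varepsilon s)$ are uniformly Lipschitz. We may assume that they converge locally uniformly to some $\bar y_e$. Let $v_e^{*n}(s)=V(w^n(\tau_e+\varepsilon s);a_e)$ generate measures $\mu_s$. These are concentrated on one compact subset of $U_e$, and the averaged layer equation holds. For bounded $s$ and large $n$, we have $\kappa=\varepsilon|s|$ wherever $|v_e^{*n}-v_e|\ge1/j$. Consequently $\int|s|\,\mu_s\{v\ne v_e\}\,ds\le1$.

It remains to join a layer to its arc. By (13), the change of $\bar y^n$ between the points at distances $r\varepsilon$ and $r^{-2}$ from $\tau_e$ is $O(1/r)$. Letting $n\to\infty$ and then $r\to\infty$, we see that the limit of $\bar y_e$ at infinity equals $\bar y(\tau_e)$. We have constructed a relaxed variation $\hat w$.

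*Step 3: the case $\varrho>0$.* Choose $\lambda\in M_c$ with $\Omega[\lambda](\hat w)\ge2c\gamma(\hat w)$. Put $\Psi_n=\varepsilon^{-2}(z^0\mathcal E-c\kappa)$. By Lemma 3.1 b),

$$
\Psi_n\ge-C(1+|\bar v^n|). \tag{14}
$$

By (14) and Lemma 3.1 c), the contribution of each arc to (6), divided by $\varepsilon^2$, is bounded below. By (12), their sum is bounded above. So they are all bounded, and we may replace $z\mathcal E$ by $z^0\mathcal E$ in (6) with an error $o(\varepsilon^2)$.

Let $\chi_r$ be a continuous function with values in $[0,1]$, equal to $1$ for $|\xi|\le r$ and to $0$ for $|\xi|\ge2r$. Put

$$
R(\tau,\xi)=-\tfrac12z^0\big(\bar H^0_{ww}(\bar y,\xi),(\bar y,\xi)\big)-c|\xi|^2.
$$

Outside $W_r$, estimate $\chi_r(\bar v^n)\Psi_n$ by Lemma 3.1 a) and the inequality $\kappa\le|\delta v|^2$. Estimate $(1-\chi_r(\bar v^n))\Psi_n$ by (13) and (14). By (Y1),

$$
\liminf\int_{T\setminus W_r}\Psi_n\,d\tau\ge\int_T\!\int\chi_r(\xi)R(\tau,\xi)\,d\mu_\tau d\tau-C/r. \tag{15}
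$$

In $W_r$ substitute $\tau=\tau_e+\varepsilon s$. Inequality (14) and Lemma 3.1 d) give two bounds:

$$
\varepsilon\Psi_n\ge-C|v_e^{*n}-v_e|-o(1),\qquad \varepsilon\Psi_n\ge z^0b_e(s,\bar y_e,v_e^{*n})-c|s|-o(1).
$$

Combine them with the weights $\chi_{1/j}(v_e^{*n}-v_e)$ and $1-\chi_{1/j}(v_e^{*n}-v_e)$. Letting $n\to\infty$ and then $j\to\infty$, we obtain

$$
\liminf\int_{W_r}\Psi_n\,d\tau\ge\sum_e\int_{S_e\cap\{|s|\le r\}}\int\big(z^0b_e-c|s|\mathbf 1\{v\ne v_e\}\big)d\mu_s\,ds. \tag{16}
$$

Add (15) and (16), and let $r\to\infty$. Dominated convergence applies because $\gamma(\hat w)<\infty$.

On a null arc, Lemma 3.1 c) and (Y1) give

$$
\liminf\Big(-\varepsilon^{-2}z_k^n\int_{T_k}H(w^n)\,d\tau\Big)\ge-\bar z_k\int_{T_k}\!\int\psi D(a_k,v)\bar y\,d\mu_\tau d\tau, \tag{17}
$$

where the right side is zero if $\bar z_k=0$. The term $\int_T\bar z^n\psi D^0\bar y^n d\tau$ converges by bounded convergence. Finally, $l(p^n)=l'\delta p+\frac12\varepsilon^2(l''\bar p,\bar p)+o(\varepsilon^2)$. Collecting all terms, we get

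$$
c'-c\ \ge\ \liminf\frac{l(p^n)-c\gamma(w^n)}{\varepsilon^2}\ \ge\ \tfrac12\Omega[\lambda](\hat w)-c\gamma(\hat w)\ \ge\ 0,
$$

a contradiction.

*Step 4: the case $\varrho=0$.* Now there are no layers, and $\mathcal L(\tau)=\ker g_u^0$. The sequence $\bar v^n$ converges weakly in $L_2$ to the mean $\bar v$ of $\mu_\tau$. Since $\delta w\to0$ uniformly on $T$, linearizing $g=0$ gives $g_u^0(\bar v^n-\bar v)\to0$ in $L_2$. So the projection $\xi^n$ of $\bar v^n-\bar v$ onto $\mathcal L(\tau)$ satisfies $\|\bar v^n-\bar v-\xi^n\|_2\to0$ and converges weakly to zero.

Form $\hat w^n$ from $\hat w$ by replacing $\mu_\tau$, on proper arcs, with the measure having masses $1/2$ at $\bar v\pm\xi^n$. This is a relaxed variation, and $\gamma(\hat w^n)\to1$. Apply (6) and Lemma 3.1 a), c). The terms linear in $\xi^n$ tend to zero, and the null arcs are treated as in (17). Since $\Lambda$ is bounded and finite-dimensional, we obtain

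$$
\varepsilon^{-2}l(p^n)\ge\tfrac12\Omega[\lambda](\hat w^n)-o(1)\quad\text{uniformly in }\lambda\in\Lambda.
$$

Choosing $\lambda=\lambda_n$ by $(C_c)$ and using (12), we get $c'\ge c$, again a contradiction. ∎

The fast controls can often be described by finitely many parameters. Call a value $v\in U_k(a_k)$ on a null arc a *tie* if $\psi F(a_k,v)=0$ for all $\lambda\in M_0$. Call $v\in U_e$ a tie if $\psi_e(F(a_e,v)-F_e)=0$ for all $\lambda\in M_0$. By Lemma 4.1, fast controls take only such values.

**Proposition 5.2.** Suppose that each null arc and each layer has at most $L$ ties. Then it suffices to check $(C_c)$ for fast controls that are step functions with at most $2L^2$ steps. If $M_0$ is a single point, it suffices to use each tie on at most one step. (The infinite tail of a layer is not counted.)

*Proof.* Consider a fast control on a bounded interval, taking the values $v_i$ on sets $A_i$. Let $\ell_i$ be the measure of $A_i$, and let $\ell_{ij}$ be the measure of $\{(s,s')\in A_i\times A_j:s<s'\}$. Then $\ell_{ij}+\ell_{ji}=\ell_i\ell_j$. The increment of the piece depends only on the $\ell_i$. For fixed $\ell_i$, both $\Omega[\lambda]$ and $\gamma$ are affine in the $\ell_{ij}$. Indeed, $s$ and the state at $s$ are affine in the measures of $A_i\cap(-\infty,s)$.

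Fix $j$, cut out $A_j$, and close the gaps. The positions of the removed points define a measure of mass $\ell_j$ on the shortened interval. The vector $(\ell_{ij})_{i\ne j}$ is the integral, against this measure, of a continuous function with values in $\mathbb R^{L-1}$. By Carathéodory's theorem, we can reinsert $v_j$ at no more than $L$ places without changing any of the numbers $\ell_i,\ell_{ik}$. Do this for each $j$ in turn. Each operation creates at most $L$ intervals and makes at most $L$ cuts in earlier ones. This proves the first assertion.

For a single multiplier, start from a step function. Reinsert all of $v_j$ at a place that minimizes $\Omega-2c\gamma$. This quantity is affine in the place along each step, so the place can be chosen at an end of a step. Then no interval is cut, and we repeat for each $j$. ∎

**Remark 1.** Let $N=\emptyset$ and $\varrho=0$, let the mixed constraints be equalities, and let $u^0$ be continuous on each arc. Return to the time $t$ and rename $\bar z_k/z_k^0$ as $\bar z_k$. Then $\mathcal K$ and $\Omega$ become the cone and the form of [8], and the orders are equivalent. So Theorem 5.1 contains the necessary and the sufficient conditions of [8, Theorem 5.1].

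Augustin and Maurer [2] use a similar rescaling to obtain sufficient conditions for multiprocesses whose stages have positive length. For first order conditions for multiprocesses, see Clarke and Vinter [5]. Intervals on which time stands still occur in the $v$-change of Dubovitskii and Milyutin (see [7]), and condition d) of Section 3 is of the kind that this method produces.

**Remark 2.** The closest general theory is that of Osmolovskii [11, 12]. It gives conditions without a gap for Pontryagin and bounded strong minima of broken extremals under regular mixed equalities and inequalities. By rescaling, it applies to problem $A$ with distinct moments. Our function $\kappa$ and the sets $M_c$ are modeled on it, and the violation function and its growth constant go back to [10]. A layer that merely shifts a corner reproduces Osmolovskii's corner term.

Theorem 5.1 goes further in two respects. It admits null arcs. It also admits any set of maximizers at a corner, whereas the sufficient conditions of [11] allow only the two one-sided values of the control. The recent Jacobi theory of Agrachev and Motta [1] likewise treats switchings between two branches of the Hamiltonian. Poggiolini and Spadini [13] give sufficient conditions for a bang-bang double switch by testing the two possible orders. The last assertion of Proposition 5.2 is a test of that type.

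In the proof, the separate treatment of small and large variations is related to the decomposition principle of [4]. Step 5 of the necessity proof plays the role of the lemma on denseness in [6].

**Remark 3.** The restriction for $\varrho=0$ in part b) cannot be dropped. In the well-known example $\int_0^1(tu-u^2)\,dt\to\min$, $u\ge0$, the control $u^0=0$ has $\Lambda\ne\emptyset$ and $\mathcal K=\{0\}$, but it is not a weak minimum. With mixed inequalities on proper arcs, one applies the theorem with a small $\varrho>0$.

**Remark 4.** With infinitely many ties, no bound on the number of steps is possible. Let $\nu=1$, $t_0=0$, $x(t_0)=0$, and

$$
\dot x=(u_1,u_2,-x_1u_2),\quad|u|^2=1,\quad x_1(t_1)=x_2(t_1)=0,\quad J=x_3(t_1)+at_1^2.
$$

At the process with $t_1^0=0$ the multiplier is unique. Critical variations are closed plane curves, and $\Omega$ is a positive multiple of $a\cdot(\text{length})^2-\text{area}$. By the isoperimetric inequality, $(C_0)$ holds exactly when $a\ge1/(4\pi)$. Polygons with at most $L\ge3$ sides detect only the smaller threshold $1/(4L\tan(\pi/L))$.

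## 6. Examples.

**A light ray through the edge of a prism.** We take a limiting case of the double refraction problem of [8]. Let the faces of a prism be plane curves $\eta_1(x)=0$ and $\eta_2(x)=0$, meeting at the origin with linearly independent gradients $n_1,n_2$. The speeds $c_1,c_3>0$ outside the prism are constant. The speed $c_2(x)>0$ inside is of class $C^2$. The problem is

$$
\begin{aligned}
&\dot x=c_ku,\quad|u|^2=1\quad\text{on }\Delta_k,\qquad 0=t_0\le t_1\le t_2\le t_3,\\
&x(t_0)=x^-,\quad\eta_1(x(t_1))=\eta_2(x(t_2))=0,\quad x(t_3)=x^+,\quad J=t_3\to\min,
\end{aligned}
$$

where $x^\pm\ne0$. We examine the broken line through the origin. Its controls are $u_1=-x^-/|x^-|$ and $u_3=x^+/|x^+|$, and its second arc is null.

If $\alpha_0=0$, all multipliers vanish, so we rescale to $\alpha_0=1$. Then the $t$-component of $\psi$ is $-1$. Its $x$-components on the three arcs satisfy

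$$
\psi_1=u_1/c_1,\qquad\psi_3=u_3/c_3,\qquad\psi_2=\psi_1+\beta_1n_1=\psi_3-\beta_2n_2.
$$

These relations determine $\beta_1,\beta_2,\psi_2$. Condition d) reads $c_2(0)|\psi_2|\le1$. On proper arcs $H^0-H=\frac12|v-v^0|^2$, so (5) holds for $\varrho=\infty$ and small $c$.

If $c_2(0)|\psi_2|>1$, then $\Lambda=\emptyset$, and the ray is not an extended weak minimum.

If $c_2(0)|\psi_2|<1$, there are no ties. Then $\bar z_2=0$ and $\bar x=0$ on the null arc. Thus $\Omega=\int_Tz^0|\bar v|^2d\tau$ dominates a positive multiple of $\gamma$, and the ray is a strict bounded strong minimum.

If $c_2(0)|\psi_2|=1$, the only tie is $u_2=c_2(0)\psi_2$. Define $e_1,e_2$ by $e_i\perp n_i$ and $e_2-e_1=u_2$. The end values of $\bar x$ on the null arc are $se_1$ and $se_2$, where $s=c_2(0)\bar z_2\ge0$. They determine $\bar z_1$, $\bar z_3$ and the means of $\bar v$ on the proper arcs. Subtracting these means gives $\Omega=\Theta s^2+\int_Tz^0|\bar v-\bar v_{\rm mean}|^2d\tau$, where

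$$
\Theta=\sum_{i=1}^2\beta_i(\eta_i''(0)e_i,e_i)+\frac{\det(e_1,u_1)^2}{c_1|x^-|}+\frac{\det(e_2,u_3)^2}{c_3|x^+|}-\frac{c_2'(0)(e_1+e_2)}{c_2(0)^2}.
$$

The last term comes from the null arc. If $\Theta>0$, the ray is a strict bounded strong minimum. If $\Theta<0$, it is not even an extended weak minimum.

**A corner with three maximizers.** Consider

$$
\int_{-1}^1\big[W(u)-t\phi(u)-bx(1-\phi(u)^2)\big]dt\to\min,\qquad\dot x=u,\quad x(-1)=1,
$$

where $0\le b<1/2$ and $W,\phi\in C^2$. Assume that $W\ge0$ vanishes exactly at $-1,0,1$, tends to infinity with $|u|$, and has $W''(\pm1)=a>0$. Assume also that $|\phi|\le1$ and that $\phi\equiv j$ near each $j=-1,0,1$.

We examine $x^0=|t|$ with $\varrho=\infty$. Treat the running integral as a state variable, fix the intermediate moment $t_1=0$, and mark both ends adjacent to it. The multiplier is unique; rescale it to $\alpha_0=1$. The adjoint variable of $x$ vanishes, and

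$$
H^0-H\ge W(u)+(1-2b)|t|\big(1-\phi(u)\operatorname{sgn}t\big).
$$

So (5) holds for small $c$, and the ties at the corner are $-1,0,1$.

Join the two layers into one line with fast control $v^*(s)$ and state variation $\bar x(s)$. Formula (9) gives

$$
\tfrac12\Omega=\frac a2\int_T\bar v^2d\tau-\int_{\mathbb R}\Big[s(v^*-\operatorname{sgn}s)+b\,\mathbf 1\{v^*=0\}(|s|+\bar x)\Big]ds.
$$

Let $\bar x_-$ be the integral of $\bar v$ over the first arc. Let the increasing rearrangement of $v^*$ equal $-1$ before $\xi$, zero on $(\xi,\xi+\theta)$, and $1$ afterwards. In the notation of Proposition 5.2, with the ties as indices,

$$
\tfrac12\Omega=\frac a2\int_T\bar v^2d\tau+\xi^2+(1+b)\xi\theta+\frac{\theta^2}2-b\bar x_-\theta+(1-b)(\ell_{1,0}+\ell_{0,-1})+2\ell_{1,-1}.
$$

The layer part of $\gamma$ is at most $\frac12(\xi^2+(\xi+\theta)^2)+\ell_{1,0}+\ell_{0,-1}+2\ell_{1,-1}$. Also $\int_T\bar v^2d\tau\ge\bar x_-^2$, and equality is attainable. Minimizing over $\xi$ and $\bar x_-$, we conclude that $x^0$ is a strict bounded strong minimum if

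$$
(1+b)^2+2b^2/a<2,
$$

and is not a bounded strong minimum if the opposite strict inequality holds. The latter happens, for instance, when $b=0.45$. Yet $\Omega$ is positive on all nonzero critical variations with $\theta=0$, so tests that only shift the corner do not detect this loss of optimality.
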